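\documentclass[11pt, reqno]{amsart}
\usepackage{amsthm, amsmath, amsfonts, amssymb, bm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\MSE}{\operatorname{MSE}}
\numberwithin{equation}{section}

\begin{document}
\title[Minimax estimation of the optimal $k$]{Minimax estimation of the optimal $k$ in $k$-nearest neighbor regression, on average over the noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Leave-one-out cross-validation (LOOCV) selects a number of neighbors $\tilde k$ whose mean squared error is nearly minimal. We ask how close $\tilde k$ is to the minimizer $k^*$ itself. The design points are distinct but otherwise arbitrary, the dimension is fixed, the noise is i.i.d.\ and sub-Gaussian, and no smoothness is assumed. Given upper bounds on $k^*$, on the optimal error and on the range of the regression function, subject to mild relations, we bound $|\tilde k-k^*|$ on average over the noise level. For Gaussian noise the bound is minimax up to a constant factor whenever it exceeds a constant. For example, if the regression function is bounded, $k^*\le K$ and the optimal error is $O(1/K)$, the rate for the error truncated at $K$ is the smaller of $K$ and $\{K^5n^{-1}\log(1+K^3/n)\}^{1/4}$. In this case, at most noise levels and with high probability, LOOCV returns exactly $k^*$ if $K=o(n^{1/4})$ and misses it by $o(K)$ if $K=o(n/\log n)$. No method improves the order of either threshold. A weaker upper bound holds for the minimizer of the prediction risk, for every design density and every bounded regression function.
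\end{abstract}
\maketitle

\section{Introduction}
The $k$-nearest neighbor ($k$-NN) estimator predicts the response at a point of $\rr^d$ by averaging the responses at the $k$ closest of $n$ design points. It is universally consistent when $k\to\infty$ and $k/n\to0$ \cite{s77}, and its rates of convergence are described in \cite{gkkw02, BD15}. In practice $k$ is usually chosen by leave-one-out cross-validation (LOOCV), which is cheap to compute for this estimator \cite{k24}.

Let $\tilde k$ be the value chosen by LOOCV and let $k^*$ minimize the mean squared error $\MSE(k)$. Most of the theory compares the errors at these two values. Li proved that the cross-validated estimator is consistent \cite{Li84} and gave conditions for its asymptotic optimality \cite{Li87}. Azadkia \cite{a19} showed that $\MSE(\tilde k)-\MSE(k^*)=O(\sqrt{\log n/n})$ with high probability, for any design in fixed dimension, any bounded regression function and sub-Gaussian noise. Non-asymptotic guarantees for other ways of choosing $k$ are given in \cite{ab09, ac20}.

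The stated target in \cite{a19} is the number $k^*$. A bound on $\MSE(\tilde k)-\MSE(k^*)$ does not by itself locate this number, because the curve $\MSE(k)$ may be flat or may have many nearly equal local minima. The distance between a selected smoothing parameter and the optimal one is a classical subject. See \cite{hhm88} for kernel regression, \cite{oll06} for nearest neighbors, \cite{m21} for the local behavior of cross-validation with series estimators, and \cite{hm91, fm92} for lower bounds in density estimation. These works assume enough regularity to control the shape of the risk curve near its minimum. We know of no result on $\tilde k-k^*$ in the generality of \cite{a19}, where that shape is unknown.

This paper gives such a result, with a matching lower bound. The starting point is that $\MSE(k)$ is a squared bias plus $\sigma^2/k$, where $\sigma$ is the noise level. Whatever the bias is, a near tie between distant values of $k$ cannot survive a small change in $\sigma$. Averaging over $\sigma$ can therefore take the place of smoothness. We consider fixed dimension and sub-Gaussian noise, and classes of problems defined only by upper bounds on $k^*$, on $\MSE(k^*)$ and, optionally, on the range of the regression function. Theorem~\ref{upper} bounds the truncated error of $\tilde k$ by an explicit rate, on average over $\sigma$. Theorem~\ref{lower} shows, for Gaussian noise and under mild relations between the three bounds, that no estimator has a better rate once this rate exceeds a constant. The two theorems agree up to a constant factor, including the logarithm. When the rate tends to zero, LOOCV finds $k^*$ exactly at most noise levels. Theorem~\ref{random} gives a weaker upper bound for the minimizer of the usual prediction risk, when the design is drawn from a density and the regression function is bounded.

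Some of the tools are borrowed. We follow \cite{a19} in treating the LOOCV criterion as a quadratic form, to which Stone's lemma and the Hanson--Wright inequality apply. That a random coefficient separates the best solution of a discrete problem from its competitors is the idea behind the isolation lemma \cite{mvv87} and its use in smoothed analysis \cite{bv06}. The lower bound combines an explicit construction with Le Cam's method of two mixtures and a random coding argument of the kind introduced in \cite{w75}.

\section{Main results}\label{main}
Let $n\ge3$ and let $\bbx_1,\ldots,\bbx_n$ be distinct deterministic points of $\rr^d$. We observe
\[
y_i=\mu_i+\sigma z_i,\qquad \mu_i=m(\bbx_i),
\]
where $m$ is any real function and $\sigma>0$. The $z_i$ are i.i.d.\ with mean $0$ and variance $1$, and $\ee\exp(z_i^2/L)\le2$ for some constant $L$. For each $i$, order the other points by their distance from $\bbx_i$, breaking ties in any fixed way, and let $N_k(i)$ be the indices of the first $k$. For $1\le k\le n-1$ put $\hat m_k(\bbx_i):=k^{-1}\sum_{j\in N_k(i)}y_j$. As in \cite{a19}, define
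\[
\MSE(k):=\frac1n\sum_{i=1}^n\ee(\mu_i-\hat m_k(\bbx_i))^2,\qquad
f(k):=\frac1n\sum_{i=1}^n(y_i-\hat m_k(\bbx_i))^2 .
\]
Let $k^*=k^*(\sigma)$ and $\tilde k$ be the smallest minimizers of $\MSE$ and $f$. Let $M:=\max_i\mu_i-\min_i\mu_i$.

Fix three numbers
\begin{equation}\label{params}
\log n\le K\le n,\qquad 1/K\le\rho\le\sqrt n,\qquad \sqrt{K\rho}\le\beta\le\infty,
\end{equation}
and let $\Sigma$ be the set of noise levels $\sigma$ for which
\begin{equation}\label{class}
k^*\le K,\qquad \MSE(k^*)\le\rho\sigma^2,\qquad M\le\beta\sigma .
\end{equation}
LOOCV does not use $K$, $\rho$ or $\beta$. The last condition in \eqref{class} is empty when $\beta=\infty$. Our rate is
\begin{equation}\label{rate}
J:=\biggl\{\frac{K^6\rho}{n}\log\biggl(1+\frac{K^2\bar\beta^4}{n\rho}\biggr)\biggr\}^{1/4},
\qquad \bar\beta:=\min\{\beta,K\sqrt\rho\}.
\end{equation}
We will see that $k^*(\sigma)$ is nondecreasing in $\sigma$. Writing $\wedge$ for the minimum, we measure its sensitivity to the noise level by
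\[
\omega_\sigma(\eta):=\bigl(k^*(\sigma e^{\eta})\wedge 2K\bigr)-\bigl(k^*(\sigma e^{-\eta})\wedge 2K\bigr),\qquad \eta\ge0.
\]

\begin{theorem}\label{upper}
Assume \eqref{params}. There are constants $C$ and $C'$, depending only on $d$ and $L$, such that for every $\sigma\in\Sigma$,
\begin{equation}\label{pointwise}
\ee\bigl[|\tilde k-k^*|\wedge K\bigr]\le CJ+C\int_0^\infty\omega_\sigma(CtJ/K)\,e^{-t}\,dt .
\end{equation}
Moreover,
\begin{equation}\label{average}
\int_{\Sigma\cap[1,2]}\ee\bigl[|\tilde k-k^*|\wedge K\bigr]\,d\sigma\le C'J .
\end{equation}
\end{theorem}

By rescaling the responses, \eqref{average} also bounds the average over any interval $[\sigma_0,2\sigma_0]$. Since $\tilde k$ and $k^*$ are integers, it bounds the integral of $\pp(\tilde k\ne k^*)$ as well.

A bound at a single noise level has to allow for jumps of $k^*(\cdot)$. If there is a jump at $\sigma$, then the functions $(1\pm\epsilon)m$ have their optimal values on opposite sides of it. With Gaussian noise these two functions become indistinguishable as $\epsilon\to0$.

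The next theorem shows that $J$ is the right rate.

\begin{theorem}\label{lower}
There are universal constants $C_0,c_0>0$ with the following property. Let the noise be Gaussian, and assume \eqref{params} and
\begin{equation}\label{params2}
K\le n/C_0,\qquad C_0/K\le\rho\le1,\qquad \beta^2\ge C_0K\rho,\qquad J\ge C_0 .
\end{equation}
Then there are $n$ distinct points on a line and a finite family $\mathcal F$ of regression functions, each satisfying \eqref{class} for all $\sigma\in[1,2]$, such that for every $\sigma\in[1,2]$ and every estimator $\hat k$,
\[
\frac1{|\mathcal F|}\sum_{m\in\mathcal F}\pp_{m,\sigma}\bigl(|\hat k-k^*|\ge c_0(J\wedge K)\bigr)\ge\frac14 .
\]
The estimator may depend on $\sigma$, on the design and on $\mathcal F$.
\end{theorem}

Thus, for Gaussian noise and under \eqref{params} and \eqref{params2},
\[
\inf_{\hat k}\ \sup\ \int_1^2\ee\bigl[|\hat k-k^*|\wedge K\bigr]\,d\sigma\ \asymp\ J\wedge K,
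\]
with constants depending only on $d$. The supremum is over all designs in $\rr^d$ and all $m$ for which $[1,2]\subset\Sigma$. LOOCV attains this rate for all such $K,\rho,\beta$ at once, without knowing $\sigma$. This is a worst-case statement. The design in Theorem~\ref{lower} is irregular, and faster rates are not excluded for particular designs.

Two cases are worth spelling out. If $m$ is unrestricted, then $J^4=u\log(1+u)$ with $u=K^6\rho/n$. If $\beta$ and $K\rho$ are constants, so that $m$ is bounded and the optimal error is $O(1/K)$, then
\[
J\asymp\begin{cases}K^2/\sqrt n & \text{if } K\le n^{1/3},\\[2pt]
\{K^5n^{-1}\log(1+K^3/n)\}^{1/4}&\text{if }K\ge n^{1/3}.\end{cases}
\]
Here $J\to0$ exactly when $K=o(n^{1/4})$, and $J=o(K)$ exactly when $K=o(n/\log n)$.

Theorem~\ref{upper} also gives results at a fixed noise level as $n$ grows.

\begin{corollary}\label{cor}
Let $\bbx_1,\bbx_2,\ldots$ be distinct points of $\rr^d$ and let $m$ be bounded. Suppose that, at some noise level $\sigma_0$, $k^*=O(n^a)$ and $\MSE(k^*)=O(n^{-b})$, where $0<a<1$ and $0\le b\le a$. Then for almost every $\sigma\in(0,\sigma_0)$ there is, with probability one, a set of sample sizes of density one along which
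\begin{enumerate}
\item[(i)] $\tilde k=k^*$, if $5a-b<1$;
\item[(ii)] $\tilde k-k^*=o(n^a)$, if $2a-b<1$.
\end{enumerate}
\end{corollary}

The choice $b=0$ is always allowed, so (i) applies as soon as $k^*=O(n^a)$ for some $a<1/5$. For another example, let $m$ be bounded and suppose that $\MSE(k)\asymp(k/n)^{2\alpha/d}+1/k$ uniformly in $k$ and $n$, for some $\alpha>0$. This determines $k^*$ only up to a constant factor. Nevertheless, in the sense of the corollary, $\tilde k/k^*\to1$, and $\tilde k=k^*$ if $d>6\alpha$.

Finally, suppose that the $\bbx_i$ are i.i.d.\ and independent of the noise, and define $\MSE(k)$ conditionally on them. Then $\ee\MSE(k)$ is the usual risk, at a new point, of the $k$-NN estimator based on $n-1$ observations. Let $\bar k$ be its smallest minimizer.

\begin{theorem}\label{random}
Let the $\bbx_i$ have any density on $\rr^d$. Let $K\ge1$, $\rho\ge1/K$ and $1\le\beta<\infty$. Let $\bar\Sigma$ be the set of $\sigma$ for which $\bar k\le K$, $\ee\MSE(\bar k)\le\rho\sigma^2$ and $\sup m-\inf m\le\beta\sigma$. Then, with $C$ depending only on $d$ and $L$,
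\[
\int_{\bar\Sigma\cap[1,2]}\ee\bigl[|\tilde k-\bar k|\wedge K\bigr]\,d\sigma\le C\beta\biggl(\frac{K^6\rho\log^3n}{n}\biggr)^{1/4}.
\]
\end{theorem}

We do not claim that this last rate is sharp.

\section{Proofs}\label{proofs}
We write $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms. For a random variable $U$, let $\|U\|_{\psi_1}:=\inf\{s>0:\ee e^{|U|/s}\le2\}$. The letters $C$ and $c$ stand for positive constants that depend at most on $d$ and $L$, not necessarily the same at each appearance.

Let $\bW_k$ be the matrix whose $(i,j)$ entry is $1/k$ if $j\in N_k(i)$ and $0$ otherwise. Put $\bb_k:=\bW_k\bm\mu-\bm\mu$ and $B(k):=\|\bb_k\|^2/n$. We call the $i$th entry of $\bb_k$ the bias at $\bbx_i$. Since $\bW_k$ has zero diagonal,
\[
\MSE(k)=B(k)+\sigma^2/k,\qquad \ee f(k)=\sigma^2+\MSE(k).
\]
Define
\[
g(k):=\MSE(k)-\MSE(k^*),\quad Z(k):=f(k)-\ee f(k),\quad \delta(k,l):=\frac{|k-l|}{\max\{k,l\}} .
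\]
Because $f(\tilde k)\le f(k^*)$, we have
\begin{equation}\label{basic}
g(\tilde k)\le Z(k^*)-Z(\tilde k).
\end{equation}
We will also use
\[
J_1:=\frac{K^2\bar\beta}{\sqrt n},\quad J_2:=\biggl(\frac{K^6\rho}n\biggr)^{1/4},\quad \Lambda:=\biggl(\frac{J_1}{J_2}\biggr)^4,\quad w_0:=\frac{J_2^2}{J_1}=\frac{K\sqrt\rho}{\bar\beta}.
\]
By \eqref{params} and \eqref{rate},
\begin{equation}\label{relations}
\begin{gathered}
J^4=J_2^4\log(1+\Lambda),\qquad \tfrac12(J_1\wedge J_2)\le J\le J_1,\\
\Lambda=(J_2/w_0)^4,\qquad 1\le w_0\le\sqrt K .
\end{gathered}
\end{equation}

Theorem~\ref{upper} will be deduced from the following estimate.

\begin{lemma}\label{window}
Let $\sigma\in\Sigma$, $J\le j\le K$ and $0<\eta\le1$. If $\omega_\sigma(\eta)\le j/2$, then
\[
\pp\bigl(j\le|\tilde k-k^*|\wedge K<2j\bigr)\le Ce^{-c\eta K/J}.
\]
\end{lemma}

Its proof needs a lower bound on the left side of \eqref{basic} and an upper bound on the right side. These are supplied by the next two lemmas. The first holds with any real function in place of $B$.

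\begin{lemma}\label{separation}
\begin{enumerate}
\item[(a)] The function $k^*(\sigma)$ is nondecreasing, and for every $\eta\ge0$ we have $\int_1^2\omega_\sigma(\eta)\,d\sigma\le8K\eta$.
\item[(b)] Suppose that $k^*\le K$, $0<j\le K$, $0<\eta\le1$ and $\omega_\sigma(\eta)\le j/2$. Then
\[
g(k)\ge\frac{\eta\sigma^2}{4K}\,\delta(k,k^*)\qquad\text{whenever }|k-k^*|\ge j .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{increments}
Let $k\ne l$, $\delta=\delta(k,l)$ and $R=\max\{\MSE(k),\MSE(l)\}$.
\begin{enumerate}
\item[(a)] For $0\le u\le R$, $\pp(|Z(k)-Z(l)|\ge u)\le4\exp(-cnu^2/(\sigma^2R))$.
\item[(b)] $\|Z(k)-Z(l)\|_{\psi_1}\le C\sigma n^{-1/2}\bigl(\sqrt{\delta R}+\min\{\delta M,\sqrt R\}\bigr)$.
\end{enumerate}
\end{lemma}

We first derive the theorem and its corollary, and then prove the three lemmas.

\begin{proof}[Proof of Theorem \ref{upper}]
We may assume that $J<K$. Let $j_i:=2^iJ$ for those $i\ge0$ with $2^iJ\le K$, and let
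\[
\eta_i:=\sup\{\eta\in[0,1]:\omega_\sigma(\eta)\le j_i/2\}.
\]
Put $s:=J/(cK)$, with $c$ as in Lemma~\ref{window}. That lemma gives
\[
\ee\bigl[|\tilde k-k^*|\wedge K\bigr]\le J+C\sum_ij_ie^{-\eta_i/s}.
\]
If $\eta_i<1$, then $\omega_\sigma(st)>j_i/2$ for all $t>\eta_i/s$. So in all cases
\[
e^{-\eta_i/s}\le e^{-1/s}+\int_0^\infty1_{\{j_i<2\omega_\sigma(st)\}}\,e^{-t}\,dt .
\]
Now $\sum_ij_ie^{-1/s}\le2Ks\le CJ$, and $\sum_ij_i1_{\{j_i<u\}}\le2u$ for every $u\ge0$. This proves \eqref{pointwise}. Integrating over $\sigma$ and using Lemma~\ref{separation}(a) gives \eqref{average}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Both $k^*$ and $\MSE(k^*)$ are nondecreasing in $\sigma$. Fix an interval $[\sigma_1,2\sigma_1]\subset(0,\sigma_0]$. For large $n$, \eqref{params} and \eqref{class} hold on this interval with some $K\asymp n^a$, $\rho\asymp n^{-b}$ and $\beta^2\asymp n^{a-b}$. Then
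\[
J\le J_1=O(n^{(5a-b-1)/2}),\qquad J/K=O\bigl((n^{2a-b-1}\log n)^{1/4}\bigr).
\]
Let $\xi_n:=1_{\{\tilde k\ne k^*\}}$ in case (i) and $\xi_n:=(|\tilde k-k^*|\wedge K)/K$ in case (ii). By \eqref{average} and Fubini's theorem, $\sum_n\xi_n/n<\infty$ almost surely, for almost every $\sigma$ in the interval. By Kronecker's lemma the Ces\`aro means of $\xi_n$ tend to $0$. Hence $\xi_n\to0$ along a set of density one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{window}]
Put $t:=\eta K/J$. We may assume that $t$ exceeds a large constant. Let $g_1:=\eta\sigma^2/(8K)$, and note that $g_1\le\rho\sigma^2$.

We first rule out the values of $k$ with $g(k)\ge g_1$. The function $u\mapsto u^2/(\rho\sigma^2+u)$ is increasing. So \eqref{basic} and Lemma~\ref{increments}(a), with $u=g(k)$, give
\[
\pp(g(\tilde k)\ge g_1)\le4n\exp\biggl(-\frac{cn\eta^2}{K^2\rho}\biggr)=4n\exp\biggl(-ct^2\Bigl(\frac{JK}{J_2^2}\Bigr)^2\biggr).
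\]
This is at most $Ce^{-ct}$, provided that
\begin{equation}\label{logn}
JK/J_2^2\ge c\sqrt{\log n}.
\end{equation}
We check \eqref{logn} using \eqref{relations}. If $\Lambda\le1$, its left side is at least $K/(2w_0)\ge\sqrt K/2$, and $K\ge\log n$. If $\Lambda>1$, its left side is at least $K/(2J_2)$, which is enough unless $J_2>K/\sqrt{\log n}$. In that remaining case $K^2\rho>n/\log^2n$, and hence
\[
\Lambda\ge\frac{J_2^4}{K^2}\ge\frac{K^2}{\log^2n}\ge\frac{\sqrt n}{\log^4n}.
\]
Since $J\le K$, we then get $JK/J_2^2\ge\sqrt{\log(1+\Lambda)}\ge c\sqrt{\log n}$.

It remains to bound $\pp(\tilde k\in T)$, where
\[
T:=\{k:\ g(k)<g_1,\ \ j\le|k-k^*|\wedge K<2j\}.
\]
Let $k\in T$. Lemma~\ref{separation}(b) shows that $\delta(k,k^*)<1/2$. Therefore $k^*/2<k<2k^*$, and in particular $|k-k^*|<K$ and $|k-k^*|<2j$. The same lemma now gives
\[
g(k)\ge g_0:=\frac{\eta\sigma^2j}{8Kk^*}=\frac{t\sigma^2Jj}{8K^2k^*}.
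\]
Also $\MSE(k)\le2\rho\sigma^2$. For distinct $k,l\in T\cup\{k^*\}$, the number $\delta=\delta(k,l)$ satisfies $1/(2K)\le\delta\le2|k-l|/k^*$. It follows that
\[
\sqrt{\delta\rho}\le\delta\sqrt{2K\rho}\le2\delta\bar\beta,\qquad \min\{\delta\beta,\sqrt\rho\}\le2\delta\bar\beta .
\]
So by Lemma~\ref{increments}(b),
\begin{equation}\label{lipschitz}
\|Z(k)-Z(l)\|_{\psi_1}\le\frac{C\sigma^2\bar\beta\,|k-l|}{k^*\sqrt n}\le C\,\frac{g_0}{t}\,\frac{J_1}{J}\,\frac{|k-l|}{j}.
\end{equation}

Let $N:=\lceil\Lambda\rceil$, so that $J_1/J\le2N^{1/4}$. Cut $(k^*-2j,k^*+2j)$ into $N$ intervals of equal length. This splits $T\cup\{k^*\}$ into at most $N$ groups. Choose a representative of each group, taking $k^*$ for its own group. The oscillation of $Z$ on a group is at most the sum of the absolute increments between consecutive members. By \eqref{lipschitz}, this sum has $\psi_1$ norm at most $Cg_0/(tN^{3/4})$. Hence the probability that $Z$ oscillates by $g_0/2$ or more on some group is at most
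\[
2N\exp(-ctN^{3/4})\le Ce^{-ct}.
\]
There are at most $N-1$ representatives other than $k^*$, and there are none unless $\Lambda>1$. Since $j\ge J$ and $k^*\le K$,
\[
\frac{ng_0^2}{\rho\sigma^4}\ge\frac{t^2J^4}{64J_2^4}=\frac{t^2}{64}\log(1+\Lambda).
\]
By Lemma~\ref{increments}(a), the probability that some representative $k$ has $|Z(k)-Z(k^*)|\ge g_0/2$ is at most $4(N-1)(1+\Lambda)^{-ct^2}\le Ce^{-ct}$. Outside these two events, $Z(k^*)-Z(k)<g_0\le g(k)$ for every $k\in T$, and so $\tilde k\notin T$ by \eqref{basic}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{separation}]
Let $k'=k^*(\sigma')$. Then $B(k)-B(k')\ge\sigma'^2(1/k'-1/k)$ for every $k$. Therefore, at noise level $\sigma$,
\begin{equation}\label{tilt}
g(k)\ge\MSE(k)-\MSE(k')\ge(\sigma'^2-\sigma^2)\Bigl(\frac1{k'}-\frac1k\Bigr).
\end{equation}
Taking $k=k^*(\sigma)$ shows that $k^*(\cdot)$ is nondecreasing. So $\phi(s):=k^*(e^s)\wedge2K$ is nondecreasing with values in $[0,2K]$, and
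\[
\int_1^2\omega_\sigma(\eta)\,d\sigma\le2\int_{\rr}(\phi(s+\eta)-\phi(s-\eta))\,ds\le8K\eta .
\]
This proves (a).

For (b), suppose first that $k\ge k^*+j$, and take $\sigma'=\sigma e^\eta$. Since $k^*+j/2<2K$, the hypothesis on $\omega_\sigma$ gives $k'\le k^*+j/2$. Hence $1/k'-1/k\ge\delta(k,k^*)/(4K)$, while $\sigma'^2-\sigma^2\ge2\eta\sigma^2$. If $k\le k^*-j$, take $\sigma'=\sigma e^{-\eta}$. Then $k^*-j/2\le k'\le k^*$, so $1/k-1/k'\ge\delta(k,k^*)/(2K)$, while $\sigma^2-\sigma'^2\ge\eta\sigma^2/2$. In both cases \eqref{tilt} gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{increments}]
By Stone's lemma \cite{s77}, each index $j$ lies in at most $\gamma_dk$ of the sets $N_k(i)$, where $\gamma_d$ depends only on $d$. We recall the argument, to show that ties do not matter. Cover $\rr^d$ by $\gamma_d$ cones with apex $\bbx_j$, in each of which all angles are less than $\pi/3$. Among the points $\bbx_i$ of one cone with $j\in N_k(i)$, take one farthest from $\bbx_j$. It is strictly closer to each of the others than to $\bbx_j$, so there are at most $k$ such points.

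Assume $k<l$ and put $\bV:=\bW_l-\bW_k$. The squared operator norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. The absolute row sums of $\bV$ equal $2\delta$, and the squares in each row add up to $1/k-1/l$. Hence
\[
\|\bW_k\|_2^2,\ \|\bW_l\|_2^2\le\gamma_d,\qquad \|\bV\|_2^2\le4\gamma_d\delta,\qquad \|\bV\|_{\mathrm F}^2=n\delta/k .
\]
The $i$th entry of $\bV\bm\mu=\bb_l-\bb_k$ is $\delta$ times the difference between the averages of $\bm\mu$ over $N_l(i)\setminus N_k(i)$ and over $N_k(i)$. Thus
\[
\|\bb_l-\bb_k\|\le\sqrt n\,\min\{\delta M,2\sqrt R\}.
\]
We have $f(k)=\mathbf y^T\bA_k\mathbf y$ with $\bA_k:=(\bI-\bW_k)^T(\bI-\bW_k)/n$. The matrix $\bD:=\bA_l-\bA_k$ satisfies
\begin{align*}
n\bD&=-(\bI-\bW_l)^T\bV-\bV^T(\bI-\bW_k),\\
n\bD\bm\mu&=-(\bI-\bW_l)^T(\bb_l-\bb_k)+\bV^T\bb_k .
\end{align*}
Since $\sigma^2/k\le R$, it follows that
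\begin{equation}\label{norms}
\begin{gathered}
\|\bD\|_2\le\frac Cn,\qquad \sigma^2\|\bD\|_{\mathrm F}^2\le\frac{C\delta R}n,\\
\|\bD\bm\mu\|\le\frac C{\sqrt n}\bigl(\sqrt{\delta R}+\min\{\delta M,\sqrt R\}\bigr).
\end{gathered}
\end{equation}
Now $Z(l)-Z(k)=\sigma^2(\bz^T\bD\bz-\ee\,\bz^T\bD\bz)+2\sigma\bz^T\bD\bm\mu$. The Hanson--Wright inequality \cite[Theorem 1.1]{rv13} and Hoeffding's inequality for sub-Gaussian sums give
\begin{align*}
\pp(|Z(l)-Z(k)|\ge u)&\le2\exp\biggl(-c\min\biggl\{\frac{u^2}{\sigma^4\|\bD\|_{\mathrm F}^2},\frac u{\sigma^2\|\bD\|_2}\biggr\}\biggr)\\
&\quad+2\exp\biggl(-\frac{cu^2}{\sigma^2\|\bD\bm\mu\|^2}\biggr).
\end{align*}
Together with \eqref{norms}, this proves (a). Since $\|\bD\|_2\le\|\bD\|_{\mathrm F}$, it also bounds the $\psi_1$ norm by $C(\sigma^2\|\bD\|_{\mathrm F}+\sigma\|\bD\bm\mu\|)$, which proves (b).
\end{proof}

We turn to the lower bound. We will build a problem with many candidate values of $k$, labeled periodically. Each hypothesis slightly penalizes all labels but one, and the data cannot reveal in which part of the period the favored label lies.

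\begin{proof}[Proof of Theorem \ref{lower}]
In this proof $C$ and $c$ are universal, and do not depend on the two constants $c_1$ and $C_0$. We choose $c_1$ small, and then $C_0$ large. By \eqref{params2} we have $K\ge C_0$, $n\ge C_0^2$ and $\bar\beta^2\ge C_0K\rho$.

\smallskip
\emph{Step 1: Parameters.} Put $D:=J\wedge K$ and $\kappa:=D/J_2$, and define
\begin{gather*}
q:=\lfloor K/20\rfloor,\qquad r:=\lfloor n/(95q+2)\rfloor,\qquad N:=100\lceil\exp(\kappa^4/8)\rceil,\\
\ell:=\lceil24\log N\rceil,\qquad w:=2\lfloor c_1D/N\rfloor,\qquad v:=\sqrt{(\log N)/n},\\
a_1:=\min\{\bar\beta/4,\ q\sqrt\rho/w\},\qquad a_2:=30\sqrt{n\rho/r}.
\end{gather*}
Then $rq\asymp n$. Since $\kappa^4\le n/(K^2\rho)\le n/(C_0K)$, we have $\log N\le Cn/(C_0K)$. So for large $C_0$,
\begin{equation}\label{p1}
2\ell\le r,\qquad v^2\le\rho/8,\qquad \max\{v,a_1,a_2\}\le\bar\beta/4 .
\end{equation}
If $\kappa\le1$, then $N=200$. If $\kappa>1$, then $\kappa^4\le\log(1+\Lambda)$ and $\Lambda\le(D/w_0)^4$ by \eqref{relations}. In both cases $N\le C\max\{1,\sqrt{D/w_0}\}$. Hence $D/N\ge c\sqrt D$ and $D/N\ge c(D\wedge w_0)$. As $D\ge C_0$, this gives $w\ge2$ and
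\begin{equation}\label{p2}
c_1D\le Nw\le2c_1D\le q/8,\qquad a_1w\ge cc_1K\sqrt\rho\,\min\{1,D/w_0\}.
\end{equation}
Let $r':=\lfloor r/(2\ell)\rfloor$ and $\lambda:=(q+1)r'\ell/n$, so that $c\le\lambda\le1$. Define
\[
\Delta:=\frac{\lambda a_1wv}{80q}.
\]
By \eqref{p2},
\[
\Delta\ge\frac{cc_1}{K^3}\,J_2^2\sqrt{\log N}\,\min\{1,D/w_0\}\ge\frac{cc_1D^2}{K^3}.
\]
The last step uses $\log N\ge\kappa^4/8$ when $D\ge w_0$, and $J_2^2/w_0=J_1\ge D$ when $D<w_0$. Also $D\ge\frac12\min\{K,J_1,J_2\}$, so
\[
\frac{D^2}{K^3}\ge\frac{\rho}{4n}\min\biggl\{\frac n{K\rho},\ \frac{K^3}{w_0^2},\ \sqrt{\frac n\rho}\biggr\}\ge\frac{C_0\rho}{4n}.
\]
Finally, $(Nw)^2/q^3\le Cc_1^2D^2/K^3$ and $a_2^2/(nq)\le C\rho/n$. We can therefore fix $c_1$ and then $C_0$ so that
\begin{equation}\label{p3}
\varepsilon:=\frac{(Nw)^2}{q^3}+\frac{a_2^2}{nq}<\Delta,\qquad \varepsilon+\frac1q<\frac\rho2 .
\end{equation}

\smallskip
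\emph{Step 2: The design.} A \emph{gadget} consists of a center and two wings. The points of the center lie within $1/(6n)$ of $0$. The $i$th wing point is at $\pm(1+i/(2n))$, and the sign decides whether it belongs to the right or the left wing. Each wing has $21q$ points, and we are free to prescribe the first $20q$ signs. The nearest neighbors of a center point are the other center points, followed by the wing points in the order $i=1,2,\ldots$. The first $20q$ neighbors of a wing point lie in its own wing. The function $m$ will be constant on each wing, so wing points have zero bias for $k\le20q$.

A \emph{block} has three parts: a \emph{code gadget} whose center has $q+1$ points, a \emph{shaping gadget} whose center is a single point, and a \emph{cap} of $10q$ points. We shrink the parts and place them in a unit interval so that every point is closer to all points of its own part than to any other point. We take $r$ blocks, in the intervals $[4^s,4^s+1]$, $1\le s\le r$. Then every point orders its neighbors block by block, starting with its own block. Any remaining points are appended to one wing.

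We set $m=\bar\beta/2$ on the caps. Everywhere else we will have $|m|\le\bar\beta/4$, so that $M\le\beta$. Cap points have zero bias for $k\le9q$. The $k$ neighbors of a cap point meet at most $1+k/(95q)$ blocks. So for $k\ge20q$ at most $2k/3$ of them lie in caps, and the bias is at least $\bar\beta/12$ in absolute value. Hence
\begin{equation}\label{large}
\MSE(k)\ge c\bar\beta^2\ge\rho\qquad\text{for }k\ge20q .
\end{equation}

\smallskip
\emph{Step 3: The code gadgets.} Let $\theta^1,\ldots,\theta^{4N}\in\{0,1\}^\ell$ have pairwise Hamming distances at least $\ell/4$. They will be chosen in Step 6. Let $e^h:=(\theta^h,\mathbf 1-\theta^h)\in\{0,1\}^{2\ell}$. Each $e^h$ has exactly $\ell$ ones, and
\begin{equation}\label{code}
\sum_{\tau=1}^{2\ell}e^{h'}_\tau(1-e^h_\tau)\ge\ell/4\qquad\text{for }h'\ne h .
\end{equation}
Give each type $\tau\in\{1,\ldots,2\ell\}$ to $r'$ of the code gadgets, and set $m=0$ on the code gadgets left over. On a gadget of type $\tau$, set $m=a_1$ on the right wing and $m=-a_1$ on the left wing. Under hypothesis $h$, set $m=-v(1-e^h_\tau)$ on its center. Nothing else depends on $h$. For $q\le k\le20q$, the bias at each point of this center is
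\[
\frac{a_1S^\tau_k+(k-q)v(1-e^h_\tau)}k,
\]
where $S^\tau_k$ is the sum of the first $k-q$ signs of the gadget.

We choose the walks $S^\tau$ as follows. Call $k_i:=q+2wi$, $i\ge1$, a \emph{candidate}, and give it the label $h(i)\in\{1,\ldots,4N\}$ congruent to $i$ modulo $4N$. We require $S^\tau_{k_i}=we_\tau^{h(i)}$. Put $k_0:=q$. Between $k_i$ and $k_{i+1}$, a walk that has to rise does so in the first $w$ steps, and a walk that has to fall does so in the last $w$ steps. At all other times a walk repeats the pair of steps $+1,-1$, which is possible because $w$ is even. Then $S^\tau_k\ge we_\tau^{h(i)}$ whenever $i\ge1$ and $|k-k_i|\le w$.

Give each $k\in[2q,20q]$ the label of a nearest candidate. Let $B_1(k)$ be the contribution of the code gadgets to $B(k)$, and put
\[
\Gamma(k):=\lambda\bigl(a_1^2w^2+(k-q)_+^2v^2\bigr).
\]
Expand the squared biases, and use \eqref{code} and $(k-q)/k^2\ge1/(40q)$. Under hypothesis $h$ we obtain, for $2q\le k\le20q$,
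\begin{equation}\label{B1}
\begin{aligned}
B_1(k)&=\Gamma(k)/k^2&&\text{if $k$ is a candidate with label $h$},\\
B_1(k)&\ge\Gamma(k)/k^2+\Delta&&\text{if the label of $k$ is not $h$}.
\end{aligned}
\end{equation}

\smallskip
\emph{Step 4: The shaping gadgets.} For $0\le k\le20q$ let
\[
\Psi_0(k):=\frac{\rho k^2}2+\frac{k^3}{16q^2}-\Gamma(k),\qquad \Psi(k):=\max\{\rho(k\wedge2q)^2,\Psi_0(k)\}.
\]
Recall that $v^2\le\rho/8$, that $a_1^2w^2\le\rho q^2$, and that $q\rho$ is large. Hence $0\le\Psi_0'(k)\le2\rho k$, and $\Psi_0(k)\ge5\rho q^2$ for $k\ge4q$. It follows that $\Psi(0)=0$, that $\Psi=\Psi_0$ on $[4q,20q]$, and that
\begin{equation}\label{Psi}
\Psi(k)\ge\rho k^2/100,\qquad 0\le\Psi(k+1)-\Psi(k)\le\rho(2k+1).
\end{equation}

On each shaping gadget set $m=a_2$ on the right wing and $m=0$ elsewhere. Number these gadgets $s=0,\ldots,r-1$. For integers $T\ge0$ let
\[
\Phi(T):=\sum_{s=0}^{r-1}\lfloor(T+s)/r\rfloor^2 .
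\]
Then $\Phi(T)\le(T+r)^2/r$, and
\[
\Phi(T+1)-\Phi(T)=2\lfloor T/r\rfloor+1,\qquad \Phi(T+r)-\Phi(T)=2T+r .
\]
Let $T_k$ be the least $T$ with $\Phi(T)\ge n\Psi(k)/a_2^2=r\Psi(k)/(900\rho)$. The first part of \eqref{Psi} gives $T_k+r\ge rk/300$, and so $2T_k+r\ge r(2k+1)/900$. The second part now gives $T_k\le T_{k+1}\le T_k+r$.

Consequently each sequence $k\mapsto\lfloor(T_k+s)/r\rfloor$ starts at $0$ and has increments $0$ or $1$. We choose the signs of gadget $s$ so that this sequence counts the right wing points among its first $k$ wing points. The contribution of the shaping gadgets to $B(k)$ is then $B_2(k)=a_2^2\Phi(T_k)/(nk^2)$. Since $T_k$ is minimal and $T_k\le rk$,
\begin{equation}\label{B2}
\frac{\Psi(k)}{k^2}\le B_2(k)\le\frac{\Psi(k)}{k^2}+\frac{2a_2^2}{nk}\qquad\text{for }1\le k\le20q .
\end{equation}

\smallskip
\emph{Step 5: The location of $k^*$.} Fix a hypothesis $h$ and $\sigma\in[1,2]$. Note that
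\[
\frac k{16q^2}+\frac{\sigma^2}k=\frac\sigma{2q}+\frac{(k-4\sigma q)^2}{16q^2k}.
\]
The interval $[4\sigma q,4\sigma q+8Nw]\subset[4q,9q]$ contains a candidate $k^\circ$ with label $h$. By \eqref{B1}, \eqref{B2} and \eqref{p3},
\[
\MSE(k^\circ)\le\frac\rho2+\frac\sigma{2q}+\varepsilon<\rho .
\]
On the other hand, $\MSE(k)\ge\rho$ for $k\le2q$ by \eqref{B2}, and for $k\ge20q$ by \eqref{large}. For the remaining $k$ whose label is not $h$,
\[
\MSE(k)\ge\frac\rho2+\frac\sigma{2q}+\Delta>\MSE(k^\circ).
\]
Thus \eqref{class} holds, and $k^*$ lies within $w$ of a candidate with label $h$.

Let $H_0:=\{1,\ldots,N\}$ and $H_1:=\{2N+1,\ldots,3N\}$, and let $\mathcal F$ consist of the hypotheses in $H_0\cup H_1$. The possible values of $k^*$ under $H_0$ and under $H_1$ are at least $2Nw$ apart. So any estimator $\hat k$ defines a test between $H_0$ and $H_1$ that is correct whenever $|\hat k-k^*|<Nw$.

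\smallskip
\emph{Step 6: The choice of the code.} For $i=0,1$, let $P_i$ be the average over $h\in H_i$ of the law of the responses. Since $Nw\ge c_1D$, it remains to choose the words $\theta^h$ so that $P_0$ and $P_1$ are within $1/2$ in total variation. Indeed, the two error probabilities of any test then add up to at least $1/2$. Adding independent noise cannot increase total variation, so we may take $\sigma=1$. Only the responses at the centers of the typed code gadgets matter, since the others are independent of them and have the same law under every hypothesis.

For a word $\theta\in\{0,1\}^\ell$, these responses, shifted by $v/2$, have the density $p_\theta$ of $N(\mathbf u_\theta,\bI)$. The entries of $\mathbf u_\theta$ are $\pm v/2$. Thus $u^2:=\|\mathbf u_\theta\|^2$ does not depend on $\theta$ and is at most $(\log N)/4$. The average of $\mathbf u_\theta$ over all $\theta$ is zero. Let $\bar p$ be the average of $p_\theta$ over all $\theta$, and let $\varphi$ be the standard normal density. Jensen's inequality gives $\bar p\ge e^{-u^2/2}\varphi$, and so
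\[
\int p_\theta^2/\bar p\le e^{3u^2/2}\le N^{3/8}.
\]
Now draw $\theta^1,\ldots,\theta^{4N}$ independently and uniformly. For $i=0,1$,
\[
\ee\int\biggl(\frac1N\sum_{h\in H_i}p_{\theta^h}-\bar p\biggr)^2\Big/\,\bar p\ \le\ N^{-5/8}.
\]
By the Cauchy--Schwarz inequality, the expected total variation distance between $P_0$ and $P_1$ is at most $N^{-5/16}\le1/4$. So this distance exceeds $1/2$ with probability at most $1/2$. By Hoeffding's inequality, some two words are at Hamming distance less than $\ell/4$ with probability at most $8N^2e^{-\ell/8}\le8/N<1/2$. Hence some choice of the words has both required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{random}]
Let $\nu$ be the law of $\bbx_1$. In this proof $M:=\sup m-\inf m$ and $p:=\lceil4\log n\rceil$, and $Z(k)$ is centered conditionally on the design. We first show that for each $k$,
\begin{equation}\label{design}
\|B(k)-\ee B(k)\|_{L^p}\le Cp^{3/2}M\sqrt{Q/n},\qquad Q:=\ee B(k)+M^2/k .
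\end{equation}
Let $b_i$ be the bias at $\bbx_i$, and let $F:=\sum_ib_i^2=nB(k)$. Replace $\bbx_j$ by an independent copy $\bbx_j'$. Let $F_j'$ be the new value of $F$, let $b_j'$ be the bias at $\bbx_j'$, and write $\ee'$ for the expectation over the copies. By \cite[Theorem 2]{bblm05},
\[
\|F-\ee F\|_{L^p}\le C\sqrt{p\,\|V\|_{L^{p/2}}},\qquad V:=\sum_j\ee'(F-F_j')^2 .
\]
Let $I_j$ and $I_j'$ be the sets of $i$ with $j\in N_k(i)$ before and after the replacement. Each has at most $\gamma_dk$ elements. For $i\ne j$, the bias at $\bbx_i$ changes by at most $M/k$, and only if $i\in I_j\cup I_j'$. By the Cauchy--Schwarz inequality,
\[
(F-F_j')^2\le\frac{CM^2}k\sum_{i\in I_j\cup I_j'}\Bigl(b_i^2+\frac{M^2}k\Bigr)+CM^2(b_j^2+b_j'^2).
\]
Each $i$ lies in exactly $k$ of the sets $I_j$. If $i\in I_j'$, then $\bbx_j'$ lies in the closed ball around $\bbx_i$ that reaches its $(k+1)$th neighbor, which we take to be $\rr^d$ if $k=n-1$. Let $\nu_i$ be the $\nu$-measure of this ball, and put $H:=\max_in\nu_i/k$. Then
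\[
V\le CM^2\bigl((1+H)(F+nM^2/k)+F'\bigr),\qquad F':=\sum_j\ee'b_j'^2 .
\]
For $k<n-1$, $\nu_i$ has the Beta$(k+1,n-k-1)$ law. So $\ee\nu_i^p\le((k+p)/n)^p$ for all $k$, and $\|H\|_{L^p}\le Cp$.

To bound $F$ and $F'$, condition on $\bbx_i=\bbx$ and take a ball around $\bbx$ of measure $k/(n-1)$, again allowing $\rr^d$. Suppose that it contains $k'$ of the other points. Then $kb_i$ differs by at most $M|k'-k|$ from the sum of $m(\bbx_j)-m(\bbx)$ over these $k'$ points. Apply Bernstein's inequality to this sum and to $k'$, and recall that $|b_i|\le M$. With $\bar b(\bbx):=\ee[b_i\mid\bbx_i=\bbx]$, this gives
\[
\|b_i-\bar b(\bbx_i)\|_{L^{2p}}\le CM\sqrt{p/k},
\]
and the same bound holds for $b_j'-\bar b(\bbx_j')$. The variables $\bar b(\bbx_i)^2$ are i.i.d., are bounded by $M^2$, and have mean at most $\ee B(k)$. By Bernstein's inequality their sum has $L^p$ norm at most $C(n\,\ee B(k)+pM^2)$. Hence $\|F\|_{L^p}+\|F'\|_{L^p}\le CpnQ$. H\"older's inequality gives $\|V\|_{L^{p/2}}\le Cp^2M^2nQ$, and \eqref{design} follows.

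Now let $\sigma\in\bar\Sigma$. Put $\xi:=C_1\beta^2\sqrt{\log^3n/n}$ for a large constant $C_1=C_1(d,L)$, and let $J':=(K^3\xi\sqrt\rho)^{1/2}$. This is a constant multiple of the bound to be proved. We may assume that $J'\le K$, and then $\xi\le1/(K\sqrt\rho)\le\sqrt\rho$. Let
\[
\bar g(k):=\ee\MSE(k)-\ee\MSE(\bar k),\qquad R_k:=\rho\sigma^2+\bar g(k).
\]
By \eqref{design} and Markov's inequality, with probability at least $1-n^{-3}$ we have
\[
|B(k)-\ee B(k)|\le\xi\sigma\sqrt{R_k}\qquad\text{for all }k .
\]
For such a design, $\MSE(k)$ and $\MSE(\bar k)$ are at most $2R_k$. So by Lemma~\ref{increments}(b), with conditional probability at least $1-n^{-3}$, we also have $|Z(k)-Z(\bar k)|\le\xi\sigma\sqrt{R_k}$ for all $k$. On both events, $f(\tilde k)\le f(\bar k)$ implies $\bar g(\tilde k)\le3\xi\sigma(\rho\sigma^2+\bar g(\tilde k))^{1/2}$, and therefore
\[
\bar g(\tilde k)\le(3\xi\sqrt\rho+9\xi^2)\sigma^2\le12\sigma^2J'^2/K^3 .
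\]
Apply Lemma~\ref{separation} with $\ee B$ in place of $B$, and let $\bar\omega_\sigma$ be the corresponding sensitivity. Take $\eta=J'/K$ and $j=|\tilde k-\bar k|\wedge K$, and note that $\delta(\tilde k,\bar k)\ge j/(2K)$. Either $j\le2\bar\omega_\sigma(\eta)$, or $\bar g(\tilde k)\ge\sigma^2J'j/(8K^3)$, in which case $j\le96J'$. Thus
\[
\ee\bigl[|\tilde k-\bar k|\wedge K\bigr]\le96J'+2\bar\omega_\sigma(J'/K)+2Kn^{-3}.
\]
The last term is at most $CJ'$, because $\rho\ge1/K$. Integrating over $\sigma$ and using Lemma~\ref{separation}(a) completes the proof.
\end{proof}

\end{document}
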